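\documentclass[11pt,reqno,a4paper]{article}
\usepackage[left=3cm,right=3cm,top=2.2cm,bottom=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\wk}{^{\wedge k}}

\begin{document}

\title{The Long-Run Cost of Deterministic and Rate-Limited Control of One-Dimensional Reaction-Diffusion Equations with Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a quadratic tracking problem for a scalar reaction-diffusion equation on an interval. The nonlinearity is dissipative with cubic growth, the reference profile is periodic in time, and the control acts everywhere and has a positive weight. The noise is additive, has intensity $\sigma$, and excites sufficiently many low modes. We determine the optimal cost per unit time of deterministic controls as $\sigma\to0$ and the horizon $T\to\infty$. If $T^{-1}\log(1/\sigma)\to\gamma$, the limit is the infimum of the average cost over the controlled periodic trajectories of the noiseless equation whose Floquet exponents $\chi_j$ are at most $\gamma$. If the control may carry $R$ nats of information about the noise per unit time, the constraint becomes $\sum_j(\chi_j-\gamma)^+\le R$. The lower bound rests on the total positivity of the linearized flow and needs neither convexity nor small data. For the Schl\"ogl model we compute the limiting cost of holding the unstable state in the balanced case. We also show that on long intervals the natural speed of a front is the threshold above which deterministic controls can steer it for arbitrarily long times as $\sigma\to0$.
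\end{abstract}

{\small\noindent\textit{Mathematics Subject Classification (2020):} 93E20, 60H15, 35K57, 94A17.\\
\textit{Keywords and phrases:} open-loop control, stochastic Schl\"ogl model, Floquet exponents, total positivity, information constraints.}

\tableofcontents

\section{Introduction}
The aim of this paper is to determine how much is lost by using deterministic controls in the SPDE
\begin{equation}\label{state}
\begin{cases}
\mathrm{d}u_t=[\Delta u_t+f(u_t)+g_t]\dd t+\sigma\dd W^Q_t&\text{on }L^2(\Lambda),\\
u_0=u^0,
\end{cases}
\end{equation}
where $\Lambda=(0,L)$ and the boundary conditions are of homogeneous Neumann type. The main example is the Schl\"ogl nonlinearity $f(u)=u(1-u)(u-a)$. Performance is measured by
\begin{equation}\label{cost}
J_T(g)=\E\left[\int_0^T\Big(\frac{c_1}{2}\|u_t-\bar u_t\|^2+\frac\lambda2\|g_t\|^2\Big)\dd t+\frac{c_2}{2}\|u_T-\hat u\|^2\right],
\end{equation}
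where $\|\cdot\|$ is the norm of $L^2(\Lambda)$.

The noiseless Schl\"ogl problem was treated in \cite{BEKT}. For the stochastic problem, Stannat and Wessels \cite{SW} proposed deterministic controls, which can be computed without a backward SPDE. Feedback controls were approximated later in \cite{SVW}. In the simulations of \cite{SW}, noise hardly affects the optimal steering of a wave front, but it changes the optimal control when the target is an unstable state. The authors attribute this to stability, and prove that the two optimal controls differ for one scalar ordinary equation. This raises two questions. Is stability really what decides? And what is the price of giving up feedback?

On a fixed horizon that price vanishes with the noise; expansions for finite-dimensional diffusions go back to Fleming \cite{Fle}. On long horizons it is known that periodic forcing can stabilize a system \cite{BBM}, and stability has been imposed as a design constraint in periodic optimal control \cite{MBSL}. These are constructions, and they do not bound the cost of arbitrary controls from below.

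Lower bounds are the subject of data-rate theorems. Stabilizing a linear system requires an information rate equal to the sum of its positive exponents \cite{NE}. The same holds near an equilibrium of a nonlinear system \cite{NEMM}, and a prescribed decay rate shifts the exponents \cite{Col}. For hyperbolic sets in finite dimensions, Kawan \cite{Kaw} proves a lower bound in which an entropy is subtracted, and shows that it is sharp near periodic orbits. Garcia, Kawan and Y\"uksel \cite{GKY} obtain a global bound for noisy systems by a volume argument. It involves the determinant of the full linearization, so it gives no information for a parabolic equation. Trade-offs between rate and cost are studied for linear systems in \cite{KH}. For nonlinear systems, Atay, Chandrasekaran and Kostina \cite{ACK} express the trade-off, up to logarithmic terms, as a minimum of directed information over all policies.

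Here we evaluate the trade-off for \eqref{state}. We assume that $f$ is dissipative with cubic growth, that $\bar u$ is periodic in time, that $\lambda>0$, and that the noise excites enough low modes. Let $\sigma\to0$ and $T\to\infty$ with $T^{-1}\log(1/\sigma)\to\gamma$. We prove that
\begin{equation}\label{headline}
\frac1T\inf_{g\text{ deterministic}}J_T(g)\;\longrightarrow\;\inf\{\cC(y):\chi_1(y)\le\gamma\}.
\end{equation}
On the right, $y$ runs through the controlled periodic trajectories of the noiseless equation, $\cC(y)$ is the average cost, and $\chi_1(y)\ge\chi_2(y)\ge\dots$ are the Floquet exponents. For adapted controls that carry $R$ nats of information per unit time, the constraint becomes $\sum_j(\chi_j(y)-\gamma)^+\le R$ (Theorem \ref{main}). One formula thus covers the whole range from deterministic controls to full feedback. To our knowledge, already \eqref{headline} is new.

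The main difficulty is the lower bound, because a good control need not keep the state near any single trajectory. We show that, on a suitable event, the first $k$ modes of the state depend injectively on $k$ coordinates of an earlier noise increment, however long ago it occurred. This is a form of Sturm's principle \cite{Ang}, which we derive from the determinant identity of Karlin and McGregor \cite{KM}. It makes a volume argument as in \cite{GKY} available in each dimension $k$, without hyperbolicity and without an entropy correction.

Section \ref{setting} contains the assumptions, the main theorem and a priori bounds. Section \ref{linear} studies the linearized equation. The lower bound is proved in Section \ref{lower}, and controls attaining it are constructed in Section \ref{upper}. Section \ref{appl} turns to front steering, to the comparison with the noiseless problem, and to an explicitly solvable case.

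\section{General Setting and Main Result}\label{setting}
Let $H=L^2(\Lambda)$, and let $D(\Delta)$ be the domain of the Neumann Laplacian. Its normalized eigenfunctions $e_j$ are positive multiples of $\cos((j-1)\pi x/L)$, and $-\Delta e_j=\nu_je_j$ with $\nu_j=((j-1)\pi/L)^2$, $j\ge1$. We write $\Pi_k$ for the orthogonal projection onto $E_k=\operatorname{span}(e_1,\dots,e_k)$. The following assumptions are in force throughout.
\begin{enumerate}
\item[(A1)] $f\in C^2(\R)$, and there are $\alpha,\kappa,C>0$ with
\[
f'(r)\le\alpha-\kappa r^2,\qquad |f''(r)|\le C(1+|r|),\qquad r\in\R.
\]
We fix $N\ge1$ such that $\sum_{j\le k}(\alpha-\nu_j)<0$ for all $k>N$.
\item[(A2)] $W^Q=Q^{1/2}B$, where $B$ is a cylindrical Wiener process on $H$, the operator $Q$ is bounded, symmetric and nonnegative, and $E_N\subset Q^{1/2}H$.
\item[(A3)] The data $u^0\in H^1(\Lambda)$, $\hat u\in H$ and $\bar u\in L^2_{\rm loc}(\R;H)$ are deterministic, $\bar u$ has period $p_0>0$, and $c_1,c_2\ge0$, $\lambda>0$.
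\end{enumerate}
Every cubic polynomial with negative leading coefficient satisfies (A1). Assumption (A2) admits white noise, trace class noise and noise of finite rank.

Set $Z_t=\int_0^te^{(t-r)(\Delta-1)}\dd W^Q_r$. By Kolmogorov's criterion (see \cite{DZ}, Chapter 5), $Z$ is continuous in $(t,x)$, and
\begin{equation}\label{OU}
\sup_{n\ge0}\E\sup_{t\in[n,n+1]}\|Z_t\|_\infty^6<\infty .
\end{equation}
We solve \eqref{state} path by path, writing $u=\tilde u+\sigma Z$ with
\begin{equation}\label{pathwise}
\partial_t\tilde u=\Delta\tilde u+f(\tilde u+\sigma Z)+\sigma Z+g,\qquad\tilde u_0=u^0 .
\end{equation}
For $g\in L^2(0,T;H)$, standard local theory and the estimates in the proof of Lemma \ref{apriori} give a unique solution in
\[
\cW(0,T):=H^1(0,T;H)\cap L^2(0,T;D(\Delta))\subset C([0,T];H^1(\Lambda)).
\]
It depends continuously on $(g,Z)$.

For a random control $g$, let $\mathcal I(g)$ be the mutual information of $g$ and $W^Q|_{[0,T]}$, that is, the relative entropy of their joint law with respect to the product of their laws. Deterministic controls have $\mathcal I(g)=0$. If $g$ takes at most $n$ values in $L^2(0,T;H)$, then $\mathcal I(g)\le\log n$. We put
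\[
\mathcal V(T,\sigma,I):=\frac1T\inf\big\{J_T(g):\ g\in L^2(\Omega\times(0,T);H)\text{ adapted},\ \mathcal I(g)\le I\big\}.
\]

Next we describe the limit problem. Any path $y\in\cW(s,t)$ solves the noiseless equation for the control $g^y:=\partial_ty-\Delta y-f(y)$. Its running cost is
\[
\ell_t(y):=\frac{c_1}2\|y_t-\bar u_t\|^2+\frac\lambda2\|g^y_t\|^2 .
\]
A \emph{cycle} is a path $y$ on $\R$, locally of class $\cW$, with a period $p\in p_0\mathbb N$. Its average cost is $\cC(y):=p^{-1}\int_0^p\ell_t(y)\dd t$.

For a potential $V$ that is continuous up to the boundary, let $U_V(t,s)$ be the evolution operator of $\partial_tw=\Delta w+Vw$. If $V$ has period $p$, list the eigenvalues $\mu_j$ of the compact operator $U_V(p,0)$ by decreasing modulus and with algebraic multiplicity. The Floquet exponents are $\chi_j(V):=p^{-1}\log|\mu_j|$. For a cycle we abbreviate $\chi_j(y)=\chi_j(f'(y))$. For $R,\gamma\in[0,\infty]$ define
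\begin{equation}\label{limit}
v(R,\gamma):=\inf\Big\{\cC(y):\ y\text{ is a cycle and }\sum_{j\ge1}(\chi_j(y)-\gamma)^+\le R\Big\}.
\end{equation}

\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)}. Let $T_n\to\infty$, $0<\sigma_n\to0$ and $I_n\in[0,\infty]$ satisfy
\[
\frac{\log(1/\sigma_n)}{T_n}\to\gamma\in[0,\infty],\qquad\frac{I_n}{T_n}\to R\in[0,\infty].
\]
Then
\[
\lim_{n\to\infty}\mathcal V(T_n,\sigma_n,I_n)=v(R,\gamma).
\]
The limit is unchanged if only controls taking at most $e^{I_n}$ values are admitted. In particular, \eqref{headline} holds.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item The limit does not depend on $Q$ or $u^0$. For $\gamma=0$ the horizon may grow arbitrarily fast, even beyond the time scale of metastable transitions.
\item The lower bound does not use adaptedness.
\item As in the examples of \cite{SW}, the noise is additive and the control acts on all of $\Lambda$. The theorem does not cover multiplicative noise, localized or constrained controls, or higher dimensions.
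\item The substitution $(t,x)\mapsto(t/p_0,x/\sqrt{p_0})$ preserves the form of the problem and multiplies $\chi_j$, $\gamma$ and $R$ by $p_0$. In the proofs of the general results we therefore take $p_0=1$.
\end{enumerate}
\end{remark}

Constants denoted by $C$ may depend on the data and on their subscripts, but never on $T$, $\sigma$ or $g$.

\begin{lemma}\label{apriori}
Let $\sigma\le1\le T$.
\begin{enumerate}
\item[(a)] If $\E\int_0^T\|g_t\|^2\dd t\le KT$, then
\begin{gather}
\E\sum_{1\le n\le T}\ \sup_{t\in[n-1,n]}\big(\|\tilde u_t\|_{H^1}+\|u_t\|_\infty\big)^2\le C_KT,\label{ap1}\\
\E\int_0^T\ell_t(\tilde u)\dd t\le J_T(g)+C_K\sigma T,\qquad
\E\int_0^T\|f'(u_t)-f'(\tilde u_t)\|_\infty\dd t\le C_K\sigma T.\label{ap2}
\end{gather}
\item[(b)] If almost surely $\int\|g_t\|^2\dd t\le K$ over every interval of length one, then $\sup_t\E\|u_t\|^4\le C_K$.
\end{enumerate}
\end{lemma}

\begin{proof}
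By (A1) and Young's inequality, $f(r+z)r^3\le-\frac\kappa4r^6+C(1+z^6)$. Testing \eqref{pathwise} with $\tilde u^3$ therefore gives
\[
\frac{\mathrm d}{\mathrm dt}\|\tilde u\|_{L^4}^4+\|\tilde u\|_{L^4}^4+\frac\kappa2\|\tilde u\|_{L^6}^6\le C\big(1+\|Z\|_\infty^6+\|g\|^2\big).
\]
Part (b) follows from \eqref{OU} and Gr\"onwall's inequality.

In case (a) we obtain $\E\int_0^T\|\tilde u\|_{L^6}^6\dd t\le C_KT$. Hence $F=f(u)+u+g$ satisfies $\E\int_0^T\|F\|^2\dd t\le C_KT$. Squaring $\partial_t\tilde u+(1-\Delta)\tilde u=F$ yields
\[
\|\partial_t\tilde u\|^2+\|(1-\Delta)\tilde u\|^2+\frac{\mathrm d}{\mathrm dt}\|\tilde u\|_{H^1}^2=\|F\|^2 .
\]
Now \eqref{ap1} follows from the embeddings $\cW(n-1,n)\subset C([n-1,n];H^1)$ and $H^1\subset C(\bar\Lambda)$. Finally, $g^{\tilde u}-g=f(u)-f(\tilde u)+\sigma Z$, so (A1) gives
\begin{align*}
\|g^{\tilde u}-g\|&\le C\sigma\|Z\|_\infty\big(1+\|\tilde u\|_{L^4}^2+\|Z\|_\infty^2\big),\\
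\|f'(u)-f'(\tilde u)\|_\infty&\le C\sigma\|Z\|_\infty\big(1+\|\tilde u\|_\infty+\|Z\|_\infty\big).
\end{align*}
Together with the preceding bounds and H\"older's inequality, this proves \eqref{ap2}.
\end{proof}

\section{Total Positivity of the Linearized Equation}\label{linear}
Let $\Lambda_k=\{0<x_1<\dots<x_k<L\}$. We identify the $k$-th exterior power of $H$ isometrically with $L^2(\Lambda_k)$ through $w_1\wedge\dots\wedge w_k=\det(w_i(x_j))$. An operator $A$ on $H$ induces the operator $A\wk$ given by $w_1\wedge\dots\wedge w_k\mapsto Aw_1\wedge\dots\wedge Aw_k$.

The function $e_j$ is a multiple of the Chebyshev polynomial of degree $j-1$ in $z=\cos(\pi x/L)$. Thus $e_1\wedge\dots\wedge e_k$ is a multiple of the Vandermonde determinant in $z_1,\dots,z_k$, and we can choose the sign so that
\[
\Phi:=\pm e_1\wedge\dots\wedge e_k>0\quad\text{on }\Lambda_k.
\]
We will work with the minors
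\[
D_k(A):=\det(\Pi_kA|_{E_k})=\langle\Phi,A\wk\Phi\rangle .
\]

Let $X=(X^1,\dots,X^k)$ consist of independent reflected Brownian motions with generator $\Delta$, and let $\tau$ be their first collision time. For $x\in\Lambda_k$,
\begin{equation}\label{KM}
U_V(t,s)\wk\Psi(x)=\E_x\Big[\Psi(X_{t-s})\exp\Big(\sum_{i=1}^k\int_0^{t-s}V(t-r,X^i_r)\dd r\Big);\ \tau>t-s\Big].
\end{equation}
Indeed, extend $\Psi$ antisymmetrically to $\Lambda^k$. The Feynman--Kac formula gives \eqref{KM} without the restriction on $\tau$. Exchanging the two colliding particles after time $\tau$ preserves the law and the exponential weight, and reverses the sign of $\Psi(X_{t-s})$. So the event $\{\tau\le t-s\}$ contributes zero. This is the argument of \cite{KM}.

\begin{lemma}\label{positive}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] If $V\le V'+a(t)$ and $\Psi\ge0$, then
\[
0\le U_V(t,s)\wk\Psi\le e^{k\int_s^ta}\,U_{V'}(t,s)\wk\Psi .
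\]
For all $V$ and $V'$ we have $D_k(U_V(t,s))>0$ and
\[
\big|\log D_k(U_V(t,s))-\log D_k(U_{V'}(t,s))\big|\le k\int_s^t\|V_r-V'_r\|_\infty\dd r .
\]
\item[(b)] If $|V|\le K$ and $\frac12\le t-s\le1$, then $A=U_V(t,s)\wk$ and its adjoint both satisfy
\[
A\Phi\ge C_{k,K}^{-1}\Phi,\qquad|A\Psi|\le C_{k,K}\|\Psi\|\,\Phi\quad\text{for all }\Psi\in L^2(\Lambda_k).
\]
\item[(c)] If $s\le t$ and $|V|\le K$ at all times in $[s-1,s]\cup[t,t+1]$, then
\[
\|U_V(t+1,s-1)\wk\|\le C_{k,K}\,D_k(U_V(t,s)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) and the first inequality in (b) follow from \eqref{KM} and from $(e^{r\Delta})\wk\Phi=e^{-r(\nu_1+\dots+\nu_k)}\Phi$.

For $j_1<\dots<j_k$, the quotient $(e_{j_1}\wedge\dots\wedge e_{j_k})/\Phi$ is, up to a bounded factor, a determinant of divided differences of Chebyshev polynomials. These differences have order less than $k$. By Markov's inequality for polynomials, each of them is at most $j_k^{2k}$ in modulus. Hence
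\[
|e_{j_1}\wedge\dots\wedge e_{j_k}|\le C_kj_k^{2k^2}\Phi .
\]
Expanding $\Psi$ in this orthonormal basis gives $|(e^{r\Delta})\wk\Psi|\le C_k\|\Psi\|\Phi$ for $r\ge\frac12$. By (a), $|A\Psi|\le e^{kK}(e^{(t-s)\Delta})\wk|\Psi|$, which proves the second inequality in (b). The adjoint is the evolution operator for the time-reversed potential, so it obeys the same bounds.

For (c), apply (b) to $U_V(s,s-1)$ and to the adjoint of $U_V(t+1,t)$. Since $U_V(t,s)\wk$ is positive,
\[
|\langle\Psi',U_V(t+1,s-1)\wk\Psi\rangle|\le C_{k,K}\|\Psi'\|\|\Psi\|\,\langle\Phi,U_V(t,s)\wk\Phi\rangle.\qedhere
\]
\end{proof}

Let $V$ have period $p$. The spectral radius of $U_V(p,0)\wk$ is $|\mu_1\cdots\mu_k|$. Therefore
\begin{equation}\label{Sk}
S_k(V):=\sum_{j\le k}\chi_j(V)=\lim_{n\to\infty}\frac{\log\|U_V(np,0)\wk\|}{np}\le\frac{\log\|U_V(p,0)\wk\|}{p}.
\end{equation}
By Lemma \ref{positive}(a), $S_k$ is finite and Lipschitz in the supremum norm, and $S_k(V)\le\sum_{j\le k}(\sup V-\nu_j)$. In particular, every cycle has $S_k(y):=S_k(f'(y))<0$ for $k>N$. So the constraint in \eqref{limit} is equivalent to
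\[
S_k(y)\le R+k\gamma,\qquad k=1,\dots,N .
\]

For $z\in H^1(\Lambda)$, the path $t\mapsto(1-t)e^{t\Delta}z$, $0\le t\le 1$, joins $z$ to $0$, and its norm in $\cW(0,1)$ is at most $C\|z\|_{H^1}$. We call this path and its time reversal \emph{connectors}. We also fix $m\in\R$ with $\alpha-\kappa m^2/8\le-1$. For $d\ne0$, (A1) gives
\begin{equation}\label{damp}
\frac{f(m+d)-f(m)}d\le\alpha-\kappa\Big(m^2+md+\frac{d^2}3\Big)\le-1-\frac{\kappa}{24}d^2 .
\end{equation}
The constant cycle $m$ has $S_k(m)\le-k$. In particular, $v$ is finite.

\begin{lemma}\label{splice}
\begin{enumerate}
\item[(a)] Let $y^0,y^1$ be cycles, $\theta\in[0,1]$ and $\varepsilon>0$. There is a cycle $y$ such that, for $k\le N$,
\[
\cC(y)\le(1-\theta)\cC(y^0)+\theta\cC(y^1)+\varepsilon,\qquad S_k(y)\le(1-\theta)S_k(y^0)+\theta S_k(y^1)+\varepsilon .
\]
\item[(b)] Let $R,\gamma<\infty$ and $0<\varepsilon\le\frac12$. Suppose that a cycle $y$ has $S_k(y)\le R+k\gamma+\varepsilon$ for $k\le N$. Then there is a cycle $y'$ with $S_k(y')<R+k\gamma$ for all $k\ge1$ and
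\[
\cC(y')\le\cC(y)+(1+2\cC(m))\varepsilon .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Run through many periods of $y^0$ and then many periods of $y^1$, with time fractions tending to $1-\theta$ and $\theta$. Close this path with four connectors. All pieces have integer length, so they stay in phase with $\bar u$. The cost is additive, $\log\|U\wk\|$ is subadditive, and the connectors contribute a bounded amount to both. The claim follows from \eqref{Sk}.

(b) Apply (a) to $y$ and $m$, with $\theta=2\varepsilon$ and error $\varepsilon/2$.
\end{proof}

The last lemma of this section is needed only in Section \ref{appl}.

\begin{lemma}\label{tangent}
Let $V_0$ have period one, and let $k\ge1$. There are bounded, nonnegative, $1$-periodic functions $\Psi_t,\Psi^*_t$ on $\Lambda_k$ and $\rho_t$ on $\Lambda$ such that, for all continuous $V$ and all $s<t$,
\begin{equation}\label{tan1}
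\log\langle\Psi_t^*,U_V(t,s)\wk\Psi_s\rangle\ge(t-s)S_k(V_0)+\int_s^t\!\!\int_\Lambda(V-V_0)\rho\dd x\dd r .
\end{equation}
If $V_0$ does not depend on time, these functions can be chosen independent of time. If $V$ has an integer period $p$, then
\begin{equation}\label{tan2}
S_k(V)\ge S_k(V_0)+\frac1p\int_0^p\!\!\int_\Lambda(V-V_0)\rho\dd x\dd r .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{KM}, the compact operator $U_{V_0}(1,0)\wk$ and its adjoint are positivity improving. The Krein--Rutman theorem gives strictly positive eigenfunctions of both for the eigenvalue $e^{S_k(V_0)}$. Propagate them forwards and backwards, respectively, with $e^{-(t-s)S_k(V_0)}U_{V_0}(t,s)\wk$ and its adjoint. This defines periodic functions $\Psi_t$ and $\Psi_t^*$, which are bounded by Lemma \ref{positive}(b). Their scalar product is a positive constant, which we normalize to one. If $V_0$ is independent of time, both are the ground state of a self-adjoint semigroup. Let $\rho_t$ be the sum of the $k$ marginal densities of $\Psi_t^*\Psi_t$.

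By \eqref{KM} and H\"older's inequality, the function
\[
\theta\mapsto\log\langle\Psi_t^*,U_{V_0+\theta(V-V_0)}(t,s)\wk\Psi_s\rangle
\]
is convex. Its value at $0$ is $(t-s)S_k(V_0)$. By Duhamel's formula, its derivative at $0$ is the integral in \eqref{tan1}. This proves \eqref{tan1}. Taking $s=0$ and $t=np\to\infty$ gives \eqref{tan2}.
\end{proof}

If we take for $V_0$ the time average $\bar V$ of $V$, then \eqref{tan2} becomes
\begin{equation}\label{average}
S_k(V)\ge S_k(\bar V).
\end{equation}
For $k=1$ this inequality is due to Hutson, Shen and Vickers \cite{HSV}.

\section{A Lower Bound for the Cost Functional}\label{lower}
The following estimate is the central step. It shows that $k$-dimensional volumes can grow along the controlled solution only as far as the information and the smallness of the noise permit.

\begin{proposition}\label{info}
Let $k\le N$, $M>0$ and $0<\sigma\le1\le T$, and let $g$ be any random control. Let $\mathcal P$ be the random set of pairs of integers $1\le s\le t\le T$ such that
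\[
\sup_{r\in[s-1,s]}\|u_r\|_\infty\le M\quad\text{and}\quad\|u_t\|_\infty\le M .
\]
Then
\[
\E\log\Big(1+\sum_{(s,t)\in\mathcal P}D_k\big(U_{f'(u)}(t,s)\big)\Big)\le\mathcal I(g)+k\log\frac1\sigma+2\log T+C_M .
\]
\end{proposition}

\begin{proof}
We first show that for deterministic $g$ and fixed $s\le t$,
\begin{equation}\label{volume}
\E\big[D_k\big(U_{f'(u)}(t,s)\big);\ (s,t)\in\mathcal P\big]\le C_M\sigma^{-k}.
\end{equation}

\emph{Step 1: Isolating $k$ coordinates of the noise.} Let $\delta\in(0,\frac12]$, to be fixed in terms of $M$, and put $s_0=s-1$ and $s_1=s_0+\delta$. By (A2) there are orthonormal $h_1,\dots,h_k\in H$ whose images under $Q^{1/2}$ span $E_k$. Define
\[
\xi=\sum_{i=1}^k\langle B_{s_1}-B_{s_0},h_i\rangle Q^{1/2}h_i,\qquad W'_r=W^Q_r-\min\{1,(r-s_0)^+/\delta\}\,\xi .
\]
A Brownian bridge is independent of its endpoint, so $W'$ is independent of $\xi$. The density of $\xi$ on $E_k$ is at most $C\delta^{-k/2}$.

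Freeze $W'$. Then $u=u^\xi$ solves the equation with noise $W'$ and control $g+\sigma\delta^{-1}\xi\,1_{[s_0,s_1]}$. Let $G\subset E_k$ be the closed set of those $\xi$ for which $(s,t)\in\mathcal P$, and put $F(\xi)=\Pi_ku^\xi_t$.

\emph{Step 2: $F$ is injective on $G$.} The difference $u^\xi-u^{\xi'}$ solves a linear equation with the potential
\[
V=\int_0^1f'\big(\theta u^\xi+(1-\theta)u^{\xi'}\big)\dd\theta .
\]
Therefore
\begin{equation}\label{difference}
F(\xi)-F(\xi')=\sigma\,\Pi_kU_V(t,s_1)A_V(\xi-\xi'),\qquad A_V:=\frac1\delta\int_{s_0}^{s_1}U_V(s_1,r)\dd r .
\end{equation}
Since $V$ depends continuously on $(\xi,\xi')$, the map $F$ is $C^1$. Its derivative is the linear map in \eqref{difference} with $V=f'(u^\xi)$.

Let $\xi,\xi'\in G$. Then $|V|\le K:=\max_{|r|\le M}|f'(r)|$ during $[s_0,s]$. For $\zeta\in E_k$ we have
\[
U_V(s_1,r)\zeta-\zeta=\int_r^{s_1}U_V(s_1,r')(\Delta+V_{r'})\zeta\dd r' .
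\]
Hence $\|(A_V-1)\Pi_k\|\le C_M\delta$, and so $\|A_V\wk\Phi-\Phi\|\le C_M\delta$. Both inequalities of Lemma \ref{positive}(b) now give
\[
U_V(s,s_1)\wk A_V\wk\Phi\ge(C_M^{-1}-C_M\delta)\Phi .
\]
Fix $\delta$ so small that the bracket is a positive number $c_M$. Since $U_V(t,s)\wk$ is positive,
\begin{equation}\label{minor}
D_k\big(U_V(t,s_1)A_V\big)\ge c_M\,D_k(U_V(t,s))>0 .
\end{equation}
No bound on $V$ during $[s,t]$ is needed here. By \eqref{difference} and \eqref{minor}, $F$ is injective on $G$, and
\[
\det F'(\xi)\ge c_M\sigma^kD_k\big(U_{f'(u^\xi)}(t,s)\big),\qquad\xi\in G .
\]

\emph{Step 3: Change of variables.} The set $F(G)$ lies in the ball of radius $M\sqrt L$ in $E_k$. By the area formula, $\int_G\det F'(\xi)\dd\xi=|F(G)|\le C_M$. We use the bound on the density of $\xi$ and integrate over $W'$. This proves \eqref{volume}.

\emph{Step 4: Random controls.} The argument of the logarithm in the proposition is a measurable function $Y(g,W^Q)\ge1$. By \eqref{volume}, its expectation $\E_\otimes Y$ under the product of the laws of $g$ and $W^Q$ is at most $1+C_MT^2\sigma^{-k}$. The Donsker--Varadhan inequality (see \cite{DE}, Section 1.4) states that
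\[
\E\log Y\le\mathcal I(g)+\log\E_\otimes Y,
\]
and the claim follows.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Let $v_-=\liminf_n\mathcal V(T_n,\sigma_n,I_n)$. It is finite by Lemma \ref{apriori}(b) with $g=0$. Along a subsequence, choose admissible controls with $J_{T_n}(g_n)/T_n\to v_-$. Since $\lambda>0$, Lemma \ref{apriori}(a) applies with one constant $K$. We drop the index $n$. The plan is to close each sample path into a loop and to assemble many such loops into one cycle.

Fix a large $M$. Call an integer $i\in[1,T]$ \emph{good} if $\|\tilde u\|_{H^1}+\|u\|_\infty\le M$ on $[i-1,i]$. By \eqref{ap1}, the expected number of the other integers is at most $C_KT/M^2$.

Let $s\le t$ be the first and the last good integer, so that $(s,t)\in\mathcal P$. Define a random loop $\eta$ on $[s-1,t+1]$. It follows a connector from $0$ to $\tilde u_s$, then $\tilde u$ on $[s,t]$, and then a connector back to $0$. If no integer is good, let $\eta=0$ on an interval of length two. Denote by $p$ the length of the loop and by $a_0=\int\ell_r(\eta)\dd r$ its total cost. For $1\le k\le N$, let $a_k=\log^+\|U_{f'(\eta)}\wk\|$, where the evolution is taken over the whole loop.

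The length $p$ exceeds the number of good integers by at least one. With $\theta_M=(1-C_K/M^2)^{-1}$, this and \eqref{ap2} give
\[
\E p\ge T/\theta_M,\qquad\E a_0\le J_T(g)+C_K\sigma T+C_M .
\]
If there is a good integer, Lemma \ref{positive}(c) and (a) yield
\[
a_k\le C_M+\log^+D_k\big(U_{f'(u)}(t,s)\big)+k\int_0^T\|f'(u_r)-f'(\tilde u_r)\|_\infty\dd r .
\]
Otherwise $a_k\le C$. By Proposition \ref{info} and \eqref{ap2},
\[
\E a_k\le I+k\log\frac1\sigma+2\log T+C_K\sigma T+C_M .
\]

Now concatenate independent copies of $\eta$. They start and end at $0$ and have integer length, so each finite concatenation extends to a cycle. Lengths and costs add up, and $\log\|U\wk\|$ is subadditive. The variables $p$ and $a_k\le k\alpha p$ are bounded, and $a_0$ is integrable. By the strong law of large numbers and \eqref{Sk}, some realization of a long concatenation is a cycle $y_n$ with
\[
\cC(y_n)\le\frac{\E a_0}{\E p}+\frac1T,\qquad S_k(y_n)\le\frac{\E a_k}{\E p}+\frac1T,\quad k\le N .
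\]
Consequently
\[
\limsup_n\cC(y_n)\le\theta_Mv_-,\qquad\limsup_nS_k(y_n)\le\theta_M(R+k\gamma).
\]
If $R+\gamma=\infty$, every cycle is admissible in \eqref{limit}, so $v(R,\gamma)\le\theta_Mv_-$. Otherwise we apply Lemma \ref{splice}(b) with $\varepsilon_M=(\theta_M-1)(R+N\gamma)+1/M$ and obtain $v(R,\gamma)\le\theta_Mv_-+C\varepsilon_M$. In both cases, letting $M\to\infty$ gives $v(R,\gamma)\le v_-$.
\end{proof}

\section{Construction of Asymptotically Optimal Controls}\label{upper}
Fix a cycle $y$ of period $p$ with $S_k(y)<R+k\gamma$ for all $k\ge1$. By Lemma \ref{splice}(b), it suffices to show that $\limsup_n\mathcal V(T_n,\sigma_n,I_n)\le\cC(y)$. Choose finite $R',\gamma'\ge0$ such that
\[
S_k(y)<R'+k\gamma'\quad\text{for all }k\ge1 .
\]
We take $R'<R$ if $R>0$ and $R'=0$ otherwise, and likewise for $\gamma'$. In this section $U=U_{f'(y)}$, the closed unit ball of $C(\bar\Lambda)$ is denoted by $\mathbb B$, and constants may depend on $y$, $R'$ and $\gamma'$.

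The next two lemmas are pathwise statements. They do not use $Z_0=0$ or the value of $u^0$, so they apply on shifted time intervals. The first adapts the covering construction of local data-rate theorems \cite{NEMM,Kaw}.

\begin{lemma}\label{track}
There are $P\in p\mathbb N$, $r_*\in(0,1]$ and a set $\mathcal Z\subset\mathbb B$ with at most $e^{R'P}$ elements such that the following holds. Let $0<r\le r_*$, let $\|u_0-y_0\|_\infty\le r$, and let $\sigma\|Z_t\|_\infty\le r_*r$ on $[0,P]$. Then for some $\zeta\in\mathcal Z$, which is a measurable function of $(u_0-y_0)/r$, the control
\begin{equation}\label{correction}
g_t=g^y_t-\frac rP\,U(t,0)\zeta
\end{equation}
gives $\sup_{[0,P]}\|u_t-y_t\|_\infty\le Cr$ and $\|u_P-y_P\|_\infty\le e^{\gamma'P}r$.
\end{lemma}

\begin{proof}
We first find $P$ and $\mathcal Z$ such that for each $w\in\mathbb B$ some $\zeta\in\mathcal Z$ satisfies
\begin{equation}\label{net}
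\|U(P,0)(w-\zeta)\|_\infty\le\tfrac12e^{\gamma'P}.
\end{equation}
The operator $U(p,0)$ maps $H$ boundedly into $H^1(\Lambda)$. So it is compact on $C(\bar\Lambda)$ and has the same nonzero eigenvalues there as on $H$. If $\chi_1(y)<\gamma'$, take $\mathcal Z=\{0\}$ and $P$ large.

Otherwise,
\[
h:=\sum_j(\chi_j(y)-\gamma')^+=\max_{k\ge1}\big(S_k(y)-k\gamma'\big)<R' .
\]
Decompose $C(\bar\Lambda)$ into the spectral subspaces of the finitely many distinct exponents $\chi\ge\gamma'$ and the complementary spectral subspace. As $P\to\infty$, the norm of $U(P,0)$ is $e^{P\chi+o(P)}$ on the subspace belonging to $\chi$, and $o(e^{P\gamma'})$ on the complement. In dimension $d$, a ball of radius $a$ is covered by $(1+2a/b)^d$ balls of radius $b$. Hence $U(P,0)\mathbb B$ is covered by $e^{Ph+o(P)}$ balls of radius $\frac14e^{\gamma'P}$. From each ball that meets $U(P,0)\mathbb B$ we pick one point $U(P,0)\zeta$ with $\zeta\in\mathbb B$. For large $P$ this gives \eqref{net} with $|\mathcal Z|\le e^{R'P}$.

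Order $\mathcal Z$, and let $\zeta$ be the first element satisfying \eqref{net} for $(u_0-y_0)/r$. The function $w=u-\sigma Z-y$ solves
\[
\partial_tw=\Delta w+f'(y)w-\frac rP\,U(t,0)\zeta+\mathcal R,
\]
where $|\mathcal R|\le C(w^2+r_*r)$ as long as $|w|\le1$. Duhamel's formula gives, in the supremum norm,
\[
u_t-y_t=U(t,0)\Big(u_0-y_0-\frac tPr\zeta\Big)+O\Big(\sup_{[0,t]}\|w\|_\infty^2+r_*r\Big).
\]
The first term is at most $C_0r$, with $C_0$ independent of $r_*$. While $\|w\|_\infty\le(C_0+2)r$, the second is at most $Cr_*r$, and hence at most $r/2$ for small $r_*$. Then $\|w\|_\infty\le(C_0+1)r$, so by continuity this bound persists on $[0,P]$. At $t=P$ we use \eqref{net}.
\end{proof}

The same perturbation argument applies to any fixed path $\eta\in\cW(0,2)$. Under the control $g^\eta$,
\begin{equation}\label{follow}
\sup_{[0,2]}\|u_t-\eta_t\|_\infty\le C_\eta\Big(\|u_0-\eta_0\|_\infty+\sigma\sup_{[0,2]}\|Z_t\|_\infty\Big),
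\end{equation}
provided that the bracket is small enough.

On very long horizons the noise will sometimes throw the state far off the cycle. The next lemma repairs this without any observation.

\begin{lemma}\label{reset}
For every $r>0$ there are $T_r\in\mathbb N$, $\varepsilon_r>0$ and a deterministic control on $[0,T_r]$ with the following property. If $\sigma\|Z_t\|_\infty\le\varepsilon_r$ on $[0,T_r]$, then $\|u_{T_r}-y_0\|_\infty\le r$, whatever the initial state.
\end{lemma}

\begin{proof}
Begin with the constant control $-f(m)$. Then $w=u-\sigma Z-m$ solves
\[
\partial_tw=\Delta w+f(m+w+\sigma Z)-f(m)+\sigma Z .
\]
The function $\varphi(t)=(12/(\kappa t))^{1/2}$ solves $\varphi'=-\kappa\varphi^3/24$ and tends to infinity as $t\downarrow0$. By \eqref{damp}, $2\varepsilon_r+\varphi$ is a supersolution and its negative is a subsolution. Hence $\|u_t-m\|_\infty\le3\varepsilon_r+\varphi(t)$. During the last two units of time, use the control of the two connectors from $m$ through $0$ to $y_0$. By \eqref{follow}, the claim holds for large $T_r$ and small $\varepsilon_r$.
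\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
A \emph{step of radius $r$} consists of observing the state once and applying \eqref{correction} for a time $P$. If the observed state is farther than $r$ from $y_0$, we use the first element of $\mathcal Z$.

The controls below consist of steps and deterministic pieces. So they are adapted and take at most $e^{R'(T_n+P)}$ values. This is at most $e^{I_n}$ for large $n$, and for $R=0$ the controls are deterministic. They satisfy the hypothesis of Lemma \ref{apriori}(b) with a fixed $K$. Thus the terminal cost is bounded, and so is the expected cost of each unit of time.

If the hypotheses of Lemma \ref{track} hold for a step outside an event of probability $\varepsilon$, then by the Cauchy--Schwarz inequality its expected cost is at most
\begin{equation}\label{stepcost}
P\big(\cC(y)+Cr+C\sqrt\varepsilon\,\big).
\end{equation}

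\emph{Case $\gamma>0$.} Choose $\beta\in(0,\frac12)$ with $\gamma'<(1-2\beta)\gamma$, and use the following control.
\begin{enumerate}
\item On $[0,2]$, apply the control of the connectors from $u^0$ through $0$ to $y_0$.
\item Then perform steps of radius $r_j=\sigma_n^{1-2\beta}e^{\gamma'Pj}$ for $j=0,1,2,\dots$
\end{enumerate}
We have $\max_{jP\le T_n}r_j\to0$. Since $T_n=O(\log(1/\sigma_n))$, the event $\{\sup_{[0,T_n]}\|Z_t\|_\infty\le\sigma_n^{-\beta}\}$ has probability tending to one, by \eqref{OU}. On this event and for large $n$, \eqref{follow} gives $\|u_2-y_0\|_\infty\le C\sigma_n^{1-\beta}\le r_0$. Moreover $\sigma_n\|Z_t\|_\infty\le\sigma_n^\beta r_j\le r_*r_j$. By induction, Lemma \ref{track} applies to every complete step. By \eqref{stepcost}, the cost per unit time is at most $\cC(y)+o(1)$.

\emph{Case $\gamma=0$.} Now $\gamma'=0$. Fix $r\le r_*$ and $l\in\mathbb N$, and repeat the following block until time $T_n$.
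\begin{enumerate}
\item Apply the control of Lemma \ref{reset}.
\item Perform $l$ steps of radius $r$.
\end{enumerate}
By \eqref{OU}, the probability that $\sigma_n\|Z_t\|_\infty\le\min\{\varepsilon_r,r_*r\}$ throughout a block tends to one, uniformly over the blocks. On that event, Lemma \ref{track} applies to all $l$ steps, regardless of the earlier blocks. Therefore
\[
\limsup_n\mathcal V(T_n,\sigma_n,I_n)\le\cC(y)+Cr+\frac{CT_r}{lP}.
\]
We let $l\to\infty$ and then $r\to0$. This completes the proof of Theorem \ref{main}.
\end{proof}

\section{Application to the Stochastic Schl\"ogl Model}\label{appl}

\subsection{Tracking a Pattern and Steering a Front}
The front steering experiment in \cite{SW} has no control cost. We therefore consider the pure tracking error
\[
\mathcal E(T,\sigma):=\inf_{g\text{ deterministic}}\frac1T\,\E\int_0^T\|u_t-\bar u_t\|^2\dd t .
\]
For this quantity the obstruction holds at every noise level.

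\begin{theorem}\label{trackable}
Assume {\rm(A1)--(A3)}. Let $\bar u$ be continuous on $\R\times\bar\Lambda$, and put $\chi=\chi_1(f'(\bar u))$.
\begin{enumerate}
\item[(a)] For all $\sigma>0$ and $T\ge2p_0$,
\[
C\sqrt{\mathcal E(T,\sigma)}\ge\chi-\frac{\log^+(1/\sigma)+\log T+C}{T}.
\]
\item[(b)] For $T_n$, $\sigma_n$ and $\gamma$ as in Theorem \ref{main}, $\mathcal E(T_n,\sigma_n)\to0$ if and only if $\chi\le\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $g$ be deterministic with tracking error $\mathcal E_g$. We may assume that $\chi>0$ and $\mathcal E_g\le1$. Then there is $t\in[T-1,T]$ with $\E\|u_t\|^2\le CT$.

Decompose the noise as in Step 1 of the proof of Proposition \ref{info}, now with $k=s=\delta=1$. By \eqref{difference}, the derivative of $\langle u_t,e_1\rangle$ with respect to the Gaussian variable $\langle\xi,e_1\rangle$ is
\[
Y=\sigma\int_0^1\langle e_1,U_{f'(u)}(t,r)e_1\rangle\dd r\in[0,\sigma e^{\alpha t}].
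\]
Gaussian integration by parts gives $\E Y\le C(\E\|u_t\|^2)^{1/2}\le C\sqrt T$.

Apply \eqref{tan1} with $k=1$ and $V_0=f'(\bar u)$. Since $e_1$ is a positive constant and $\Psi$, $\Psi^*$ and $\rho$ are bounded,
\[
Y\ge C^{-1}\sigma\exp\Big((T-2)\chi-C\int_0^T\|f'(u_r)-f'(\bar u_r)\|_{L^1}\dd r\Big).
\]
By (A1), $\|f'(u)-f'(\bar u)\|_{L^1}\le C(\|u-\bar u\|+\|u-\bar u\|^2)$. So the integral has expectation at most $CT\sqrt{\mathcal E_g}$. Jensen's inequality now proves (a).

(b) Necessity follows from (a). Conversely, let $\chi\le\gamma$ and let $\varepsilon>0$ be small. Mollifying $\bar u$ in time and applying $e^{\delta\Delta}$ with small $\delta$, we obtain a cycle $y$ with $\sup_t\|y_t-\bar u_t\|^2\le\varepsilon$ and $S_k(y)\le k\gamma+\varepsilon$ for $k\le N$. Take $c_1=2$, and choose $\lambda\le1$ so small that $\cC(y)\le2\varepsilon$. Theorem \ref{main}, together with Lemma \ref{splice}(b) if $\gamma<\infty$, gives
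\[
\limsup_n\mathcal E(T_n,\sigma_n)\le v(0,\gamma)\le C\varepsilon,
\]
where $C$ does not depend on $\lambda\le1$.
\end{proof}

Now let $f(u)=u(1-u)(u-a)$ with $0<a<1$. The profile $q(z)=(1+e^{-z/\sqrt2})^{-1}$ satisfies $q''+c_*q'+f(q)=0$, so it travels freely with velocity $c_*=\sqrt2(a-\frac12)$. Let $\phi(t)$ move back and forth between $L/4$ and $3L/4$ at a constant speed $c>0$. The reference $\bar u(t,x)=q(x-\phi(t))$ has period $L/c$. We write $\chi_L=\chi_1(f'(\bar u))$.

\begin{proposition}\label{front}
With $\mu=(c_*^2-c^2)/4$, we have
\[
\mu\le\liminf_{L\to\infty}\chi_L\le\limsup_{L\to\infty}\chi_L\le\bar\mu:=\max\{\mu,-a,a-1\}.
\]
\end{proposition}

\begin{proof}
On a leg with velocity $b=\pm c$, the linearized equation in the variable $z=x-\phi(t)$ has the generator
\[
\mathcal L_b=\partial_z^2+b\partial_z+f'(q)=e^{-bz/2}\Big(\partial_z^2+f'(q)-\frac{c^2}4\Big)e^{bz/2}.
\]
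Differentiating the equation for $q$ shows that $e^{c_*z/2}q'\in H^1(\R)$ is an eigenfunction of $\partial_z^2+f'(q)$ with eigenvalue $c_*^2/4$.

Let $\varphi_n\ge0$ be the principal Dirichlet eigenfunction of $\partial_z^2+f'(q)-c^2/4$ on $(-n,n)$, extended by zero, and let $\omega_n$ be its eigenvalue. The Rayleigh principle gives $\liminf_n\omega_n\ge\mu$. For $L>4n$, the function $e^{\omega_nt-bz/2}\varphi_n(z)$ is a subsolution on the leg. At each turn, replacing $b$ by $-b$ loses at most a factor $e^{cn}$. Hence $\chi_L\ge\omega_n-2c^2n/L$, and the lower bound follows.

For the upper bound we add a constant to an eigenfunction, in the spirit of \cite{FM}. The function $\psi=e^{(c_*-b)z/2}q'>0$ satisfies $\mathcal L_b\psi=\mu\psi$. For $\delta>0$, the function $\Theta(r)=\delta+r/(1+\delta r)$ is increasing and concave. Therefore
\[
\mathcal L_b\Theta(\psi)\le\mu\,\psi\Theta'(\psi)+f'(q)\big(\Theta(\psi)-\psi\Theta'(\psi)\big).
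\]
The factors multiplying $\mu$ and $f'(q)$ are nonnegative and add up to $\Theta(\psi)$. Let $\varepsilon>0$. Since $f'(0)=-a$ and $f'(1)=a-1$, we have $f'(q)\le\bar\mu+\varepsilon$ outside a compact set. On that compact set, $\psi\Theta'(\psi)/\Theta(\psi)\to1$ uniformly as $\delta\to0$. So for small $\delta$,
\[
\mathcal L_b\Theta(\psi)\le(\bar\mu+\varepsilon)\Theta(\psi)\quad\text{on }\R .
\]

At $\pm\infty$, the function $\Theta(\psi)$ has finite positive limits, and its first two derivatives tend to zero. An arbitrarily small change in $C^2$ thus makes it constant for large $|z|$, and the inequality persists with $2\varepsilon$ in place of $\varepsilon$. For large $L$ this gives a supersolution that satisfies the Neumann condition and is bounded above and below independently of $L$. So the evolution over one leg has norm at most $C_\varepsilon e^{(\bar\mu+2\varepsilon)L/(2c)}$ on $C(\bar\Lambda)$, with $C_\varepsilon$ independent of $L$. This proves the upper bound.
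\end{proof}

Fix $c\ne|c_*|$ and a large $L$, and assume (A2). Theorem \ref{trackable} and Proposition \ref{front} give the following alternative.
\begin{itemize}
\item If $c>|c_*|$, deterministic controls track the front over arbitrarily long horizons, with an error that vanishes as $\sigma\to0$.
\item If $c<|c_*|$, they do so only up to $T\sim\chi_L^{-1}\log(1/\sigma)$, and $\chi_L\to(c_*^2-c^2)/4$ as $L\to\infty$.
\end{itemize}
Thus slow fronts need feedback and fast ones do not. The experiment in \cite{SW} has $c=1$ and $c_*\approx0.67$, which is on the fast side. The stability of one particular position control was studied earlier by L\"ober \cite{Lob}, using a reduced equation of motion. The obstruction above applies to all deterministic controls.

\subsection{Comparison with the Noiseless Problem}
Let $\bar u$ be independent of time. The static cost of $z\in D(\Delta)$ is
\[
\ell^0(z)=\frac{c_1}2\|z-\bar u\|^2+\frac\lambda2\|\Delta z+f(z)\|^2 .
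\]
The product $\langle\partial_ty,\Delta y+f(y)\rangle$ is the time derivative of an energy. Hence every cycle satisfies
\begin{equation}\label{static}
\cC(y)=\frac1p\int_0^p\Big(\ell^0(y_t)+\frac\lambda2\|\partial_ty\|^2\Big)\dd t .
\end{equation}
So the unconstrained noiseless value $v(\infty,\gamma)$, which is also the limit under full feedback, equals $\inf\ell^0$.

\begin{theorem}\label{criterion}
Assume {\rm(A1)--(A3)} with $\bar u$ independent of time, and suppose that $\ell^0$ has a unique minimizer $z^*$. Let $\chi_j^*$ be the eigenvalues of $\Delta+f'(z^*)$ in decreasing order. Then
\[
v(R,\gamma)=\ell^0(z^*)\quad\Longleftrightarrow\quad\sum_j(\chi_j^*-\gamma)^+\le R .
\]
In particular, in the limit of Theorem \ref{main}, deterministic controls are as good as adapted ones if and only if $\chi_1^*\le\gamma$.
\end{theorem}

\begin{proof}
If the inequality holds, then $z^*$ is an admissible cycle.

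For the converse, test $\Delta z+f(z)$ with $z^3$ to obtain $\|z\|_{L^6}^6\le C(1+\ell^0(z))$. Thus the sublevel sets of $\ell^0$ are bounded in $H^2(\Lambda)$, and $\|f'(z)\|_{L^1}\le C(1+\ell^0(z))$. Since $\ell^0$ is weakly lower semicontinuous on $D(\Delta)$, every minimizing sequence converges uniformly to $z^*$. So for each $\varepsilon>0$ and all $z\in D(\Delta)$,
\[
\|f'(z)-f'(z^*)\|_{L^1}\le\varepsilon+C_\varepsilon\big(\ell^0(z)-\ell^0(z^*)\big).
\]
We combine this with \eqref{static} and with \eqref{tan2} for $V_0=f'(z^*)$. For every cycle and $k\le N$,
\[
S_k(y)\ge S_k(z^*)-C\varepsilon-CC_\varepsilon\big(\cC(y)-\ell^0(z^*)\big).
\]
If there are admissible cycles whose cost tends to $\ell^0(z^*)$, it follows that $S_k(z^*)\le R+k\gamma$ for all $k\le N$.
\end{proof}

\subsection{An Explicitly Solvable Case}
Finally, we consider the task of holding the unstable state of the balanced Schl\"ogl model. After an affine change of variables, $f(u)=u-u^3$ and $\bar u=0$. Under full feedback the limiting cost is zero.

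\begin{theorem}\label{explicit}
Let $f(u)=u-u^3$, $\bar u=0$, $c_1,\lambda>0$ and $R,\gamma<\infty$. Define $\beta\ge0$ by $\sum_j(\beta-\nu_j)^+=R$, and put $\beta^*=\min\{R,(3\pi R/(2L))^{2/3}\}$. Then
\[
\frac{c_1L}6(1-\gamma-\beta^*)^+\le v(R,\gamma)\le\frac{c_1L}6(1-\gamma-\beta)^+ .
\]
In particular,
\[
v(R,\gamma)=\frac{c_1L}6(1-\gamma-R)^+\qquad\text{for }0\le R\le\frac{\pi^2}{L^2},
\]
and for a fixed information rate $r$ per unit length,
\[
\lim_{L\to\infty}\frac{v(rL,\gamma)}L=\frac{c_1}6\Big(1-\gamma-\Big(\frac{3\pi r}2\Big)^{2/3}\Big)^+ .
\]
\end{theorem}

\begin{proof}
The constant cycle $0$ has cost $0$ and exponents $1-\nu_j$. The constant cycle $1$ has cost $c_1L/2$ and exponents $-2-\nu_j$. Mix them by Lemma \ref{splice}(a) with $\theta=(1-\gamma-\beta)^+/3$. Since
\[
\sum_{j\le k}(1-3\theta-\nu_j)\le k\gamma+\sum_{j\le k}(\beta-\nu_j)\le k\gamma+R,
\]
Lemma \ref{splice}(b) gives the upper bound.

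Let $y$ be an admissible cycle, let $\bar V$ be the time average of $1-3y^2$, and put $A=\Delta+\bar V-\gamma$. By \eqref{average}, the positive part of $A$ satisfies $\operatorname{tr}A^+\le R$. Moreover,
\[
b:=\frac1L\int_\Lambda\bar V\dd x-\gamma\ge1-\gamma-\frac{6\,\cC(y)}{c_1L}.
\]
Testing $A$ with $e_1$ gives $b\le R$. Following Kr\"oger \cite{Kro}, we also test with the plane waves $w_\xi(x)=e^{i\xi x}$. They belong to the form domain $H^1(\Lambda)$, and the form of $A$ takes the value $L(b-\xi^2)$ on them. By Plancherel's theorem,
\[
\operatorname{tr}A^+=\frac1{2\pi}\int_\R\langle w_\xi,A^+w_\xi\rangle\dd\xi\ge\frac L{2\pi}\int_\R(b-\xi^2)^+\dd\xi=\frac{2L}{3\pi}(b^+)^{3/2}.
\]
Hence $b\le\beta^*$, which is the lower bound.

For $R\le\nu_2=\pi^2/L^2$ we have $\beta=R\ge\beta^*$, so the two bounds coincide. For $R=rL$ and $L\to\infty$, the sum defining $\beta$ becomes a Riemann sum after division by $L$. Both $\beta$ and $\beta^*$ then converge to $(3\pi r/2)^{2/3}$.
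\end{proof}

\begin{remark}
For $R=\gamma=0$, the price of deterministic control is exactly $c_1L/6$, independently of $\lambda$. Our nearly optimal cycles spend two thirds of the time at the target $0$. They spend the remaining third at the stable state $1$, where the accumulated fluctuations decay. No steady state attains this value. Equality in the proof would force $g^y=0$ and would make $e_1$ an eigenfunction of $A$ with eigenvalue $0$. The latter means $y^2\equiv\frac13$, which contradicts $g^y=0$.
\end{remark}

\end{document}
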